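# MEMORY AND COMMUNICATION LIMITS OF HOMOGENEOUS, TIME-INVARIANT DISTRIBUTED LMS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How accurately can a sensor network track a random walk if each sensor stores $n$ vectors and broadcasts $b$ vectors per sample? We answer this question, up to constant factors, for linear recursions with constant coefficients that are common to all sensors, use ideal links, and have no exponentially growing mode on any network. On $J$ sensors with spectral dimension $d$, unit noise variance and drift variance $q\le1/3$, the least mean-square error has order $\sqrt{q/J}+q^{a/(a+1)}$, where
$$a=\min\{d+1,\ n+d/2,\ 2n,\ 4b+1\}.$$
An explicit logarithmic factor appears when the minimum is tied. A cascade of damped wave recursions attains this order, also for correlated, nonstationary regressors that satisfy a cooperative excitation condition. If the volume growth exponent is also $d$, these recursions match the best unrestricted in-network estimator in order exactly when $n>d/2+1$ and $b>d/4$. Conserved variables, such as Lagrange multipliers, do not count toward $n$. On the infinite lattice, the law also holds when sensors may treat each direction differently.

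**Index Terms**— Distributed estimation, LMS algorithm, Tracking, Lower bounds, Spectral dimension

## 1. INTRODUCTION

A network that tracks a drifting parameter can use distant measurements only if they arrive before they become stale. In a large deployment, accuracy therefore depends on how well the local recursions transport information, and this is limited by what a sensor can store and transmit.

Schizas, Mateos and Giannakis [1] derived the consensus-based distributed least mean-square (D-LMS) algorithm, in which each estimate is accompanied by Lagrange multipliers. They established exponential convergence for noise-free data, mixing regressors and small step-sizes. They closed by asking how performance trades against complexity, with D-LMS and its least-squares counterpart in mind. Later work gave error formulas for D-LMS [2] and diffusion LMS [3], and showed that two primal-dual methods do not improve on primal ones [4]. Stability is now known under cooperative excitation [5], and a recent tracking bound of this type involves the reciprocal of the graph's algebraic connectivity [6]. These results concern particular algorithms. They do not say what the best algorithm of a given complexity can do.

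Dimension is known to govern the performance of consensus on lattices [7, 8], including controllers with one additional state [9]. Closest to our setting, Berthier, Bach and Gaillard [10] use the spectral dimension to accelerate the averaging of a single snapshot, with time-varying coefficients. For two-step momentum methods, Mohammadi, Razaviyayn and Jovanović [11] bound the product of settling time and noise amplification. To our knowledge, matching tracking bounds for recursions of arbitrary order have not been available.

Our main result, Theorem 1, gives the order of the optimal error for every memory and communication budget, within the class of homogeneous, time-invariant linear recursions defined in Section 2. For example, on a large planar grid with one broadcast per sample, the optimal errors with one, two and three registers have orders
$$q^{2/3}\log^{1/3}(1/q),\qquad q^{3/4}\log^{1/4}(1/q),\qquad q^{3/4}.$$
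The last cannot be improved by any in-network estimator. D-LMS with a common step-size and penalty has two registers, but no stable tuning improves on the first order. The lower bounds come from a constraint that stability imposes: modes that carry information quickly are lightly damped, and hence accumulate noise.

## 2. PROBLEM STATEMENT

Sensors $j=1,\dots,J$ communicate over the ideal links of an undirected graph. The link weights satisfy:

**(a1)** $\mathbf L\in\mathbb R^{J\times J}$ is symmetric, $\mathbf L\mathbf 1=\mathbf 0$, $\mathbf 0\preceq\mathbf L\preceq\mathbf I$, and $L_{ji}=0$ for distinct sensors that are not neighbors.

On stacked vectors, $\mathbf L$ stands for $\mathbf L\otimes\mathbf I_p$. Let $\nu$ give mass $1/J$ to each of the $J$ eigenvalues of $\mathbf L$. For $t\ge1$, sensor $j$ acquires a regressor $\mathbf h_j(t)\in\mathbb R^p$ and an observation
$$x_j(t)=\mathbf h_j^T(t)\mathbf s_0(t)+\epsilon_j(t),\qquad \mathbf s_0(t)=\mathbf s_0(t-1)+\boldsymbol\xi(t),$$
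where $\mathbf s_0(0)$ is deterministic.

**(a2)** The noises are zero-mean, uncorrelated across sensors and time, independent of the regressors, and have variance at most $\sigma^2$. The increments are zero-mean and uncorrelated across time, with $E\|\boldsymbol\xi(t)\|^2\le q$.

Let $\mathcal F_t$ be generated by all regressors, noises and increments up to time $t$. Let $\mathbf K(t)$ be block diagonal with blocks $\mathbf h_j(t)\mathbf h_j^T(t)/(1+\|\mathbf h_j(t)\|^2)$.

**(a3)** There are $T\ge1$ and $\alpha>0$ such that, almost surely for all $t\ge0$,
$$\mathbf L+\frac1T\sum_{k=1}^TE[\mathbf K(t+k)\mid\mathcal F_t]\succeq\alpha\mathbf I .$$

This is a cooperative form [5, 6] of Guo's conditional excitation condition [12]. It does not require any sensor to identify $\mathbf s_0$ alone. It holds, for instance, for stationary, uniformly mixing regressors with positive definite covariances, if they are independent across sensors and of the noise and drift. In that case $T$ and $\alpha$ depend only on the local regressor laws.

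**(a4)** The network has spectral dimension $d>0$: for some $\kappa\ge1$,
$$\kappa^{-1}\rho^d\le\nu([0,\rho^2])\le\kappa(\rho^d+1/J),\qquad 0<\rho\le1 .$$

Cubic grids and tori in dimension $d$ satisfy (a4) with $\kappa$ independent of $J$, as their explicit eigenvalues show. By the min-max principle, so does any $\mathbf L$ whose quadratic form is comparable to theirs.

The local estimates $\mathbf s_j(t)$ are judged by the mean-square deviation
$$\mathrm{MSD}:=\limsup_{t\to\infty}\frac1J\sum_{j}E\|\mathbf s_j(t)-\mathbf s_0(t)\|^2 .$$
Upper bounds will hold for all data obeying (a2)–(a3). Lower bounds will hold already on the *benchmark*, where $p=1$, $h_j(t)=1$, $s_0(0)=0$, and the variables $\epsilon_j(t)\sim\mathcal N(0,1)$ and $\xi(t)\sim\mathcal N(0,q)$ are independent. On the benchmark, LMS recursions are linear with constant coefficients. This motivates the following class, whose state-space form is in the spirit of [13].

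**Definition.** An *$(n,b)$-filter* keeps registers $\mathbf z_j\in\mathbb R^n$, initially zero, and broadcasts messages $\mathbf m_j\in\mathbb R^b$ according to
$$\begin{aligned}
\mathbf z_j(t)&=\mathbf A_{11}\mathbf z_j(t-1)+\mathbf A_{12}\bar{\mathbf m}_j(t)+\mathbf f_1x_j(t),\\
\mathbf m_j(t)&=\mathbf A_{21}\mathbf z_j(t-1)+\mathbf A_{22}\bar{\mathbf m}_j(t)+\mathbf f_2x_j(t),
\end{aligned}\tag{1}$$
where $\bar{\mathbf m}_j=\sum_iL_{ji}\mathbf m_i$ and $s_j(t)=\mathbf f_0^T\mathbf z_j(t)$. The matrix $\mathbf A_{22}$ is strictly lower triangular, so each broadcast may use the preceding ones. The transition matrix at eigenvalue $\lambda$,
$$\boldsymbol\Phi(\lambda)=\mathbf A_{11}+\lambda\mathbf A_{12}(\mathbf I-\lambda\mathbf A_{22})^{-1}\mathbf A_{21},$$
must have spectral radius at most one for all $\lambda\in[0,1]$.

The last requirement says that no network obeying (a1) has an exponentially growing mode. The real coefficients are otherwise arbitrary, and may be tuned to $q$ and $\mathbf L$. We seek $\mathrm{MSD}^*_{n,b}$, the infimum of the benchmark MSD over all $(n,b)$-filters.

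The analysis is organized around the noise profile
$$\Gamma_{n,b}(\mu,\lambda):=\begin{cases}\dfrac{\mu^2}{\mu+\lambda}\Big(\dfrac{\mu^2}{\mu^2+\lambda}\Big)^{n-1},&n\le2b,\\[2ex]\mu\Big(\dfrac{\mu^2}{\mu^2+\lambda}\Big)^{2b},&n>2b,\end{cases}\tag{2}$$
and its integral $V_{n,b}(\mu):=\int_0^1\Gamma_{n,b}(\mu,\rho^2)\rho^{d-1}d\rho$. For $0<\mu\le1/2$, the profile is at most $\mu$, increases with $\mu$, and is nonincreasing in $\lambda$ and $n$. Positive constants $c,C$ may change between lines, and $\asymp$ denotes equality up to such constants.

## 3. THE CASCADE LMS ALGORITHM

The algorithm uses at most $2b+1$ registers, so assume $n\le2b+1$ here and in Section 4. Fix $\mu\in(0,1/2]$, and put $r=1-\mu$ and $m=\lfloor n/2\rfloor$. Define $\mathbf W_l=\mathbf I-\beta_l\mathbf L$, with $\beta_l=l/(2m)$ for $1\le l\le m$. Take $\beta_0=1/2$ if $n\le2b$, and $\beta_0=0$ otherwise. All variables start at zero. Each iteration has three steps, the last two written for stacked vectors.

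**[S1]** Every sensor takes a normalized LMS step,
$$\boldsymbol\psi_j(t)=\mathbf s_j(t-1)+\mathbf h_j(t)\,\frac{x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1)}{1+\|\mathbf h_j(t)\|^2}.$$

**[S2]** For even $n$, set $\mathbf u_0(t)=\boldsymbol\psi(t)$. For odd $n$, set
$$\mathbf u_0(t)=r\mathbf W_0\mathbf u_0(t-1)+\mu\boldsymbol\psi(t).$$

**[S3]** For $l=1,\dots,m$, compute
$$\mathbf u_l(t)=\mathbf W_l\big[2r\mathbf u_l(t-1)-r^2\mathbf u_l(t-2)\big]+\mu^2\mathbf u_{l-1}(t),$$
and output $\mathbf s(t)=\mathbf u_m(t)$.

Each sensor stores $n$ vectors and broadcasts at most $b$. All messages depend only on past values, so one round of communication suffices.

Each section in [S3] is a damped wave recursion with Nesterov's extrapolation [14]. Second-order recursions are a classical way to accelerate averaging [15]. The essential design choice here is that the sections have *different* wave speeds, so that each suppresses the resonances of the others.

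## 4. STABILITY AND TRACKING ANALYSIS

At eigenvalue $\lambda$, the transfer function from $\boldsymbol\psi$ to $\mathbf s$ is
$$H(z,\lambda)=\sum_{k\ge0}H_k(\lambda)z^{-k}=\prod_{i=1}^n\frac{\mu}{1-\zeta_iz^{-1}} .$$
Section $l\ge1$ has poles $r\cos\varphi_l\,e^{\pm\mathrm i\varphi_l}$, where $\sin\varphi_l=\sqrt{\beta_l\lambda}$ and $0\le\varphi_l\le\pi/4$. For odd $n$ there is also the pole $r(1-\beta_0\lambda)$. All poles satisfy $1/4\le|\zeta_i|\le r$, and all equal $r$ at $\lambda=0$. Expanding the product gives
$$|H_k(\lambda)|\le H_k(0),\qquad\sum_kH_k(0)=1,\qquad\sum_kkH_k(0)=nr/\mu.\tag{3}$$

On the benchmark the cascade is an $(n,b)$-filter. Indeed, with zero data $\psi(t)=s(t-1)/2$, so a mode $z^t$ with $|z|\ge1$ obeys $s=H(z,\lambda)s/(2z)$. Since $|H|\le1$, this forces $s=\psi=0$, and then every section vanishes.

**Lemma 1:** *For $\lambda\in[0,1]$ and real $\omega$, with $C$ depending only on $n$,*
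$$|H(e^{\mathrm i\omega},\lambda)|^{-2}\ge1+\lambda+|1-e^{\mathrm i\omega}|^2,\tag{4}$$
$$\sum_kH_k(\lambda)^2\le C\,\Gamma_{n,b}(\mu,\lambda).\tag{5}$$

*Proof:* A pole $\zeta$ with argument $\varphi$ satisfies
$$|1-\zeta e^{-\mathrm i\omega}|^2=(1-|\zeta|)^2+|\zeta|\,|e^{\mathrm i\omega}-e^{\mathrm i\varphi}|^2.\tag{6}$$
As $|\zeta|\ge\mu^2$, its factor in $|H|^{-2}$ is at least $1+|e^{\mathrm i\omega}-e^{\mathrm i\varphi}|^2$. If $m\ge1$, the two poles of section $m$ therefore contribute at least
$$1+4(1-\cos\varphi_m)+2\cos\varphi_m\,|1-e^{\mathrm i\omega}|^2 .$$
This gives (4), because $\sin^2\varphi_m=\lambda/2$. If $n=1$, use (6) and $(1-\zeta)/\mu\ge1+\lambda/2$.

For (5), the $n$ points $\zeta_i/|\zeta_i|$ have imaginary parts among $0,\pm\sqrt{\beta_l\lambda}$, so they are $c\sqrt\lambda$-separated. For each $\omega$, all but at most one of the quantities (6) are thus at least $c(\mu^2+\lambda)$. Hence
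$$|H(e^{\mathrm i\omega},\lambda)|^2\le\frac{C\mu^{2n}}{(\mu^2+\lambda)^{n-1}}\sum_i|1-\zeta_ie^{-\mathrm i\omega}|^{-2}.$$
The $i$-th summand has mean $1/(1-|\zeta_i|^2)$ over $\omega$. This is always at most $1/\mu$, and is at most $C/(\mu+\lambda)$ when $n\le2b$. Parseval's identity gives (5). ∎

Next consider the Hilbert space of $\mathcal F_t$-adapted sequences $(\mathbf v(t))_{t\ge0}$ with finite norm $\|\mathbf v\|_*^2=\sum_tE\|\mathbf v(t)\|^2$. The feedback through [S1] is described by
$$(\mathcal T\mathbf v)(t)=\sum_{k=0}^{t-1}H_k(\mathbf L)\,(\mathbf I-\mathbf K(t-k))\,\mathbf v(t-k-1).$$

**Lemma 2:** *Under (a1) and (a3), $\|(I-\mathcal T)^{-1}\|\le C_0$, where $C_0$ depends only on $T$ and $\alpha$.*

*Proof:* With $\mathbf v(-1)=\mathbf 0$, define
$$\mathcal K(\mathbf v)=\sum_tE\,\mathbf v^T(t)\mathbf K(t+1)\mathbf v(t),$$
$$\mathcal E(\mathbf v)=\sum_tE\big[\|\mathbf v(t)-\mathbf v(t-1)\|^2+\mathbf v^T(t)\mathbf L\mathbf v(t)\big].$$
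Apply Parseval's identity and (4) to each sample path, and use $(\mathbf I-\mathbf K)^2\preceq\mathbf I-\mathbf K$. This yields
$$\|\mathcal T\mathbf v\|_*^2+\mathcal E(\mathcal T\mathbf v)\le\|\mathbf v\|_*^2-\mathcal K(\mathbf v).\tag{7}$$
Since $\mathbf v(t)$ is $\mathcal F_t$-measurable, (a3) gives
$$\alpha E\|\mathbf v(t)\|^2\le E\,\mathbf v^T(t)\mathbf L\mathbf v(t)+\frac1T\sum_{k=1}^TE\,\mathbf v^T(t)\mathbf K(t+k)\mathbf v(t).$$
The last quadratic form is at most
$$2\mathbf v^T(t+k-1)\mathbf K(t+k)\mathbf v(t+k-1)+2\|\mathbf v(t+k-1)-\mathbf v(t)\|^2 .$$
Summing over $t$ shows that $\mathcal K(\mathbf v)+\mathcal E(\mathbf v)\ge\gamma\|\mathbf v\|_*^2$, with $\gamma=\alpha/(2T^2)$. Applying (7) to $\mathbf v$ and to $\mathcal T\mathbf v$, we obtain
$$\|\mathcal T^2\mathbf v\|_*^2\le\|\mathbf v\|_*^2-\gamma\|\mathcal T\mathbf v\|_*^2\le\|\mathbf v\|_*^2-\gamma\|\mathcal T^2\mathbf v\|_*^2 .$$
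Thus $\|\mathcal T\|\le1$ and $\|\mathcal T^2\|\le(1+\gamma)^{-1/2}$. The Neumann series gives the claim. ∎

**Proposition 1:** *Under (a1)–(a3), for every $\mu\in(0,1/2]$ and $t\ge0$, the cascade satisfies*
$$\frac1J\sum_jE\|\mathbf s_j(t)-\mathbf s_0(t)\|^2\le C\Big[e^{-c\mu t}\|\mathbf s_0(0)\|^2+\frac q\mu+\sigma^2\!\int\Gamma_{n,b}(\mu,\lambda)\,d\nu(\lambda)\Big],\tag{8}$$
*where $c$ and $C$ depend only on $n,T,\alpha$.*

*Proof:* Let $\mathbf y(t)=\mathbf s(t)-\mathbf 1\otimes\mathbf s_0(t)$ and $\tilde{\boldsymbol\epsilon}_j=\mathbf h_j\epsilon_j/(1+\|\mathbf h_j\|^2)$. Step [S1] reads
$$\boldsymbol\psi(t)-\mathbf 1\otimes\mathbf s_0(t)=(\mathbf I-\mathbf K(t))\big(\mathbf y(t-1)-\mathbf 1\otimes\boldsymbol\xi(t)\big)+\tilde{\boldsymbol\epsilon}(t).$$
With $\bar H_k=\sum_{i\ge k}H_i(0)$, it follows that $\mathbf y=\mathcal T\mathbf y+\mathbf w$, where
$$\begin{aligned}\mathbf w(t)={}&\sum_{k<t}H_k(\mathbf L)\tilde{\boldsymbol\epsilon}(t-k)-\sum_{k<t}H_k(\mathbf L)(\mathbf I-\mathbf K(t-k))(\mathbf 1\otimes\boldsymbol\xi(t-k))\\&-\mathbf 1\otimes\sum_{k=1}^t\bar H_k\boldsymbol\xi(t-k+1)-\bar H_t\,\mathbf 1\otimes\mathbf s_0(0).\end{aligned}$$
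By (a2), the first term has mean square at most $\sigma^2J\int\sum_kH_k(\lambda)^2d\nu$. By (3), the second and third have mean squares at most $Jq$ and $Jqn/\mu$.

For $\eta=1+\chi\mu$ with $0<\chi<1$, the sequence $\eta^kH_k(0)$ is the $n$-fold convolution of $\mu(r\eta)^k$. Therefore
$$\sum_k\eta^kH_k(0)\le(1-\chi)^{-n},\qquad\sum_k\eta^{2k}H_k(0)^2\le\mu(1-\chi)^{1-2n}.\tag{9}$$
Taking $\chi=1/2$ gives $\bar H_t\le2^n(1+\mu/2)^{-t}$. Together with (5), this proves
$$\frac{E\|\mathbf w(t)\|^2}{J}\le C\Big[(1+\mu/2)^{-2t}\|\mathbf s_0(0)\|^2+\frac q\mu+\sigma^2\!\int\Gamma_{n,b}\,d\nu\Big].\tag{10}$$

Let $\mathcal T_\eta$ be $\mathcal T$ with $H_k$ replaced by $\eta^{k+1}H_k$. By (3) and (9), $\|\mathcal T_\eta-\mathcal T\|\le(1+\chi)(1-\chi)^{-n}-1$. Fix $\chi\le1/4$ so that this is at most $1/(2C_0)$. Then $\|(I-\mathcal T_\eta)^{-1}\|\le2C_0$.

The sequence $\eta^i\mathbf y(i)$ solves the strictly causal equation with operator $\mathcal T_\eta$ and input $\eta^i\mathbf w(i)$. Truncating that input after time $t$ gives
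$$\sum_{i\le t}\eta^{2i}E\|\mathbf y(i)\|^2\le4C_0^2\sum_{i\le t}\eta^{2i}E\|\mathbf w(i)\|^2 .$$
Also $\|(\mathcal T\mathbf y)(t)\|\le\sum_kH_k(0)\|\mathbf y(t-k-1)\|$. Cauchy–Schwarz and (9) now give
$$E\|\mathbf y(t)\|^2\le2E\|\mathbf w(t)\|^2+C\mu\sum_{i\le t}\eta^{-2(t-i)}E\|\mathbf w(i)\|^2 .$$
Inserting (10) and summing the geometric series proves (8). ∎

Without noise and drift, (8) and the Borel–Cantelli lemma give almost sure exponential convergence, the property studied in [1]. For the cascade, the admissible range of $\mu$ is the same on every network.

## 5. LOWER BOUNDS

Fix any $(n,b)$-filter on the benchmark. Its impulse response at eigenvalue $\lambda$ is $F_k(\lambda)=\mathbf f_0^T\boldsymbol\Phi(\lambda)^k\mathbf f(\lambda)$, where $\mathbf f(\lambda)=\mathbf f_1+\lambda\mathbf A_{12}(\mathbf I-\lambda\mathbf A_{22})^{-1}\mathbf f_2$. Put
$$S(\lambda)=\sum_{k\ge0}|F_k(\lambda)|^2,\qquad e_k=1-\sum_{i=0}^kF_i(0),\qquad\tau=\sum_{k\ge0}e_k^2 .$$
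The drift excites only the eigenvector $\mathbf 1$, while the noise excites all eigenvectors equally. Hence
$$\mathrm{MSD}=q\tau+\int S\,d\nu.\tag{11}$$
We will show that a small lag $\tau$, which concerns $\lambda=0$ alone, forces noise amplification at every scale of the spectrum.

For $|z|>1$ and $\lambda\in[0,1]$, write
$$F(z,\lambda)=\sum_{k\ge0}F_k(\lambda)z^{-k-1}=\frac{N(z,\lambda)}{D(z,\lambda)},\qquad D(z,\lambda)=\det(z\mathbf I-\boldsymbol\Phi(\lambda)).$$
Since $\det(\mathbf I-\lambda\mathbf A_{22})=1$, the polynomial $D$ is the determinant of
$$\begin{bmatrix}z\mathbf I-\mathbf A_{11}&-\lambda\mathbf A_{12}\\-\mathbf A_{21}&\mathbf I-\lambda\mathbf A_{22}\end{bmatrix},$$
and $N$ is a constant linear combination of its cofactors. Only $b$ columns involve $\lambda$. Thus $N$ and $D$ have degree at most $b$ in $\lambda$, whatever $n$ is.

We use two classical inequalities [16, Ch. 4] for a polynomial $P$ of degree at most $k$ with $|P|\le1$ on $[0,1]$. Markov's inequality gives $|P'|\le2k^2$ on that interval. Bernstein's growth estimate gives $|P(\lambda)|\le(|x|+|x^2-1|^{1/2})^k$ for complex $\lambda$, where $x=1-2\lambda$. In particular, $|P(\lambda)|\le e^{5k\sqrt{|\lambda|}}$ when $|\lambda|\le1$.

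Choose $M=\max\{2,(4\kappa^2)^{1/d}\}$ and $Q=M^{2b+1}$. A *band* is an interval $B(\rho)=(\rho^2/Q^2,\rho^2]$ with $\rho\le1$ and $(\rho/Q)^d\ge1/J$.

**Lemma 3:** *Under (a1) and (a4), let $0<\delta\le1$ and $|z|\ge1+\delta$. Every band satisfies*
$$\int_{B(\rho)}|F(z,\lambda)|^2d\nu(\lambda)\ge c\rho^d\Big(\frac{\delta^2}{\delta^2+\rho^2}\Big)^{2b}|F(z,0)|^2,\tag{12}$$
$$1-|\det\boldsymbol\Phi(\lambda)|^2\le1-|\det\boldsymbol\Phi(0)|^2+C\rho^2\quad\text{for }\lambda\in B(\rho).\tag{13}$$
*The constants depend only on $b,d,\kappa$.*

*Proof:* The polynomial $\operatorname{tr}\boldsymbol\Phi(\lambda)^k$ has degree at most $bk$ and is bounded by $n$ on $[0,1]$. The spectral radius equals $\limsup_k|\operatorname{tr}\boldsymbol\Phi^k|^{1/k}$, so it is at most $e^{5b\sqrt{|\lambda|}}$ for complex $|\lambda|\le1$. Since $e^{\delta/2}<1+\delta$, the polynomial $D(z,\cdot)$ has no zero with $|\lambda|\le\delta^2/(10b)^2$. Factoring it gives
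$$|D(z,\lambda)|\le|D(z,0)|\,(1+100b^2\rho^2/\delta^2)^b\quad\text{on }B(\rho).$$

We may assume $N(z,0)\ne0$. Let $\lambda_i$ be the zeros of $N(z,\cdot)$. For $\lambda>0$ outside the intervals $(|\lambda_i|/2,\,3|\lambda_i|/2)$,
$$|N(z,\lambda)|=|N(z,0)|\prod_i|1-\lambda/\lambda_i|\ge2^{-b}|N(z,0)| .$$
Split the band into $2b+1$ shells $(\varrho^2/M^2,\varrho^2]$. Each of the at most $b$ excluded intervals meets at most two shells, so some shell avoids them all. By (a4), its mass is at least
$$\varrho^d(\kappa^{-1}-2\kappa M^{-d})\ge\varrho^d/(2\kappa)\ge c\rho^d .$$
This proves (12). For (13), apply Markov's inequality to $1-(\det\boldsymbol\Phi(\lambda))^2=1-D(0,\lambda)^2$. ∎

The next lemma says that a lightly damped system has large energy if it responds at all. It is the standard reproducing-kernel estimate for a model space [17], and we include a proof.

**Lemma 4:** *Let a complex square matrix $\boldsymbol\Phi$ have spectral radius at most one. If $F_k=\mathbf f_0^T\boldsymbol\Phi^k\mathbf f$ and $S=\sum_k|F_k|^2<\infty$, then $\sup_k|F_k|^2\le(1-|\det\boldsymbol\Phi|^2)S$.*

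*Proof:* Replacing $\mathbf f$ by $\boldsymbol\Phi^k\mathbf f$ reduces the claim to $k=0$. Write
$$g(x)=\sum_kF_kx^k=P(x)\Big/\prod_i(1-\zeta_ix),$$
where the $\zeta_i$ are the eigenvalues and $\deg P$ is less than their number. Since $S<\infty$, all factors with $|\zeta_i|=1$ cancel. Remove them; if no factor remains, then $g=0$.

Let $G(x)=\prod_i(x-\bar\zeta_i)/(1-\zeta_ix)$ over the remaining factors. Then $|G(0)|=|\det\boldsymbol\Phi|$, and $|G|=1$ on the unit circle. There, $g\bar G=P(x)/\prod_i(x-\bar\zeta_i)$. This function has mean zero, since it is analytic outside the disk and vanishes at infinity. Thus $F_0=\langle g,\,1-\overline{G(0)}G\rangle$ in $L^2$ of the circle. The second argument has squared norm $1-|G(0)|^2$, and Cauchy–Schwarz concludes the proof. ∎

**Proposition 2:** *Assume (a1), (a4) and $0<q\le1$. Consider an $(n,b)$-filter with finite benchmark MSD. Let $n'$ count, with multiplicity, the eigenvalues of $\boldsymbol\Phi(0)$ that differ from $1$. Then $n'\ge1$, and for some $\mu\in(0,1/8]$,*
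$$\mathrm{MSD}\ge c\,\big[q/\mu+\mu/J+V_{n',b}(\mu)\big],\tag{14}$$
*where $c$ depends only on $n,b,d,\kappa$. With $V_{2b+1,b}$ in place of $V_{n',b}$, the constant can be taken independent of $n$.*

*Proof:* **Step 1: the passband.** Set $\mu=1/(8(1+\tau))$ and $e_{-1}=1$. Summation by parts gives
$$1-F(z,0)=(1-z^{-1})\sum_{k\ge-1}e_kz^{-k-1}.$$
By Cauchy–Schwarz, for $|z|>1$,
$$|1-F(z,0)|^2\le\frac{(1+\tau)|z-1|^2}{|z|^2-1},\qquad|F(z,\lambda)|^2\le\frac{S(\lambda)}{|z|^2-1}.\tag{15}$$
Consequently,
$$|F((1+\mu)e^{\mathrm i\omega},0)|\ge1/2\quad\text{for }|\omega|\le\mu.\tag{16}$$
In particular $S(0)\ge\mu/2$, so the zero eigenvalue contributes at least $\mu/(2J)$ to (11).

**Step 2: communication.** By Parseval's identity,
$$S(\lambda)\ge\frac1{2\pi}\int_{-\mu}^{\mu}|F((1+\mu)e^{\mathrm i\omega},\lambda)|^2d\omega .$$
Integrate over a band, and apply (12) with $\delta=\mu$ for each $\omega$. With (16), this gives
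$$\int_{B(\rho)}S\,d\nu\ge c\rho^d\mu\Big(\frac{\mu^2}{\mu^2+\rho^2}\Big)^{2b},\tag{17}$$
where $c$ does not depend on $n$.

**Step 3: memory.** Consider a band with $\rho\ge\mu$. By (15), $F(z,0)\to1$ as $z\downarrow1$, so $F(\cdot,0)$ is nonzero and has no pole at $1$. Therefore $n'\ge1$ and
$$F(z,0)=N_0(z)\Big/\prod_{i=1}^{n'}(z-\zeta_i),\qquad\deg N_0<n',$$
where the $\zeta_i$ are the eigenvalues other than $1$. Let $w_i=|1-\zeta_i|$ and $w=\max_iw_i$. Since $\operatorname{Re}(1-\zeta_i)\ge0$, every $u>0$ satisfies
$$(u+w_i)/\sqrt2\le|1+u-\zeta_i|\le u+w_i .$$
Thus (16) implies $|N_0(1+\mu)|\ge c\prod_i(\mu+w_i)$.

On polynomials of degree less than $n$, the maximum norms over $[0,2\rho]$ and $[\rho,2\rho]$ are equivalent. By scaling, the constants do not depend on $\rho$. Hence some $u\in[\rho,2\rho]$ has $|N_0(1+u)|\ge c|N_0(1+\mu)|$, and so
$$|F(1+u,0)|\ge c\prod_i\frac{\mu+w_i}{\rho+w_i}\ge c\Big(\frac\mu\rho\Big)^{n'-1}\frac{\mu+w}{\rho+w}.\tag{18}$$

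Next, $1-|\det\boldsymbol\Phi(0)|^2\le\sum_i(1-|\zeta_i|^2)\le2nw$. Lemma 4 and (13) give, on the band,
$$|F(1+u,\lambda)|^2\le u^{-2}\sup_k|F_k(\lambda)|^2\le C\,\frac{w+\rho^2}{\rho^2}\,S(\lambda).$$
By (15), the left side is also at most $S(\lambda)/(2\rho)$. Combining these two estimates with (18) and (12), now with $\delta=\rho$, we find
$$\int_{B(\rho)}S\,d\nu\ge c\rho^d\Big(\frac\mu\rho\Big)^{2n'-2}X,\qquad X=\Big(\frac{\mu+w}{\rho+w}\Big)^2\max\Big\{\rho,\frac{\rho^2}{w+\rho^2}\Big\}.$$
If $w\ge\rho$, then $4X\ge\rho\ge\mu$. If $w<\rho$, then $4X\ge(\mu+w)^2/(\mu+w+\rho^2)$, which increases with $w$. In both cases $4X\ge\mu^2/(\mu+\rho^2)$. Therefore
$$\int_{B(\rho)}S\,d\nu\ge c\rho^d\Big(\frac\mu\rho\Big)^{2n'-2}\frac{\mu^2}{\mu+\rho^2}.\tag{19}$$

**Step 4: summation.** Use (17) if $n'>2b$ or $\rho<\mu$, and use (19) otherwise. Every band then satisfies $\int_{B(\rho)}S\,d\nu\ge c\rho^d\Gamma_{n',b}(\mu,\rho^2)$.

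Sum over the disjoint bands with $\rho=1,Q^{-1},Q^{-2},\dots$. The profile varies by at most a factor $Q^{4b}$ within each band. The sum thus dominates the integral defining $V_{n',b}(\mu)$, except for a range contained in $[0,QJ^{-1/d}]$. That range contributes at most $C\mu/J$, which Step 1 covers. Hence
$$\int S\,d\nu\ge c\,[\mu/J+V_{n',b}(\mu)] .$$
If $\tau\ge1$, then $q/\mu\le16q\tau$. If $\tau<1$, then $\mu>1/16$ and $q/\mu\le16\le CV_{n',b}(\mu)$. Now (11) proves (14). Using only (17) on all bands proves the last assertion. ∎

## 6. THE OPTIMAL TRACKING ERROR

Let $a=\min\{d+1,\ n+d/2,\ 2n,\ 4b+1\}$. Set $\theta=1$ if at least two of the four entries attain the minimum, and $\theta=0$ otherwise. Write $\Lambda=\log(1/q)$.

**Theorem 1:** *Under (a1) and (a4), for all $n,b,J\ge1$ and $0<q\le1/3$,*
$$\boxed{\ \mathrm{MSD}^*_{n,b}\asymp\sqrt{q/J}+\big(q^a\Lambda^\theta\big)^{1/(a+1)}\ }\tag{20}$$
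*with constants depending only on $n,b,d,\kappa$. Put $\mu_*=\frac12(q/\Lambda^\theta)^{1/(a+1)}$. The cascade with $\mu=\min\{\mu_*,\sqrt{qJ}\}$ attains the upper bound for all data obeying (a2)–(a3) with $\sigma=1$, with a constant that also depends on $T$ and $\alpha$.*

*Proof:* Write $V_{n,b}$ as the integral of $\rho^d\Gamma_{n,b}(\mu,\rho^2)$ against $d\rho/\rho$. For $\rho\le\mu$, the integrand has order $\mu\rho^d$.

If $n\le2b$, it has order $\mu^{2n-1}\rho^{d-2n+2}$ on $[\mu,\sqrt\mu]$, and order $\mu^{2n}\rho^{d-2n}$ on $[\sqrt\mu,1]$. Its orders at $\rho=\mu,\sqrt\mu,1$ are $\mu^{d+1}$, $\mu^{n+d/2}$ and $\mu^{2n}$. The integral has the order of the largest of these, times $\log(1/\mu)$ exactly when $d\in\{2n-2,2n\}$.

If $n>2b$, the integrand has order $\mu^{4b+1}\rho^{d-4b}$ on $[\mu,1]$. The integral has order $\max\{\mu^{d+1},\mu^{4b+1}\}$, times $\log(1/\mu)$ exactly when $d=4b$.

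In the first case $4b+1>2n$. In the second, $2n>4b+1$, and $n+d/2$ is at least the average of $d+1$ and $4b+1$. Both cases therefore give
$$V_{n,b}(\mu)\asymp\mu^a\log^\theta(1/\mu).$$
In particular, $q/\mu_*$ and $V_{n,b}(\mu_*)$ both have the order of the second term in (20).

For the lower bound, use (14) and $V_{n',b}\ge V_{n,b}$. We have $q/\mu+\mu/J\ge2\sqrt{q/J}$. Moreover, either $q/\mu\ge q/\mu_*$ or $V_{n,b}(\mu)\ge V_{n,b}(\mu_*)$.

For the upper bound, (a4) and monotonicity in $\lambda$ give $\int\Gamma_{n,b}\,d\nu\le\kappa\,[\mu/J+d\,V_{n,b}(\mu)]$. Insert this and the stated $\mu$ in (8). ∎

The entry $d+1$ in $a$ reflects propagation delay alone, as the following standard Bayesian argument shows.

**Proposition 3:** *Suppose every ball of radius $R\ge1$ contains at most $\kappa R^d$ sensors, and information travels at most $b$ hops per sample. On the benchmark with $0<q\le1$, every estimator, linear or not, has*
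$$\mathrm{MSD}\ge c\,\big(\sqrt{q/J}+q^{(d+1)/(d+2)}\big),\tag{21}$$
*where $c$ depends only on $b,d,\kappa$.*

*Proof:* Let $\Theta\sim\mathcal N(0,qR)$ be the sum of the last $R$ increments. Reveal all earlier increments and observations, and the deviations of the last $R$ increments from $\Theta/R$. These variables are independent of $\Theta$.

A sensor can access at most $R\min\{J,\kappa(bR)^d\}$ observations from the last $R$ instants. After known terms are subtracted, each has the form $u\Theta+\epsilon$ with $0\le u\le1$. The posterior variance of $s_0(t)$ is thus at least
$$\big[(qR)^{-1}+R\min\{J,\kappa(bR)^d\}\big]^{-1}.$$
Taking $R=\lceil q^{-1/(d+2)}\rceil$ gives the second term in (21). If $qJ\le1$, taking $R=\lceil(qJ)^{-1/2}\rceil$ gives the first. If $qJ>1$, the first term is smaller than the second. ∎

On networks satisfying this volume bound and (a4), the orders (20) and (21) agree uniformly in $q$ and $J$ **if and only if $n>d/2+1$ and $b>d/4$**. Table 1 lists the first cases.

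| $d$ | $n=1$ | $n=2$ | $n\ge3$ | Unrestricted |
|---|---|---|---|---|
| 1 | $q^{3/5}$ | $q^{2/3}$ | $q^{2/3}$ | $q^{2/3}$ |
| 2 | $q^{2/3}\Lambda^{1/3}$ | $q^{3/4}\Lambda^{1/4}$ | $q^{3/4}$ | $q^{3/4}$ |
| 3 | $q^{2/3}$ | $q^{7/9}$ | $q^{4/5}$ | $q^{4/5}$ |
| 4 | $q^{2/3}$ | $q^{4/5}\Lambda^{1/5}$ | $q^{5/6}\Lambda^{1/6}$ | $q^{5/6}$ |

**Table 1.** Order of the optimal MSD as $J\to\infty$. The three middle columns have $b=1$.

We can now place D-LMS within this table.

**Corollary 1:** *Run D-LMS on the benchmark with $0<q\le1/3$, ideal links, zero initialization, and a common step-size and penalty. Suppose that $\mathbf L=\mathbf A/\|\mathbf A\|$ satisfies (a4), where $\mathbf A$ is the bridge matrix in [1, eq. (9)]. Every tuning without exponentially growing modes has $\mathrm{MSD}\ge c\,\mathrm{MSD}^*_{1,1}$, where $c$ depends only on $d$ and $\kappa$.*

*Proof:* Summing and rescaling the multipliers at each sensor, as in [1, eq. (7)], gives
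$$\begin{aligned}\mathbf s(t)&=[(1-\gamma_1)\mathbf I-\gamma_2\mathbf L]\mathbf s(t-1)-\mathbf v(t-1)+\gamma_1\mathbf x(t),\\ \mathbf v(t)&=\mathbf v(t-1)+\gamma_3\mathbf L\mathbf s(t-1),\end{aligned}$$
for constants $\gamma_1,\gamma_2,\gamma_3$. The characteristic polynomial is a real monic quadratic whose coefficients are affine in $\lambda$. Such quadratics with both roots in the closed unit disk form a convex set. Stability at the eigenvalues $0$ and $1$ of $\mathbf L$ therefore extends to $[0,1]$.

Thus D-LMS is a $(2,1)$-filter on the graph joining sensors that share a bridge. Since $\boldsymbol\Phi(0)$ has eigenvalue $1$, either the MSD is infinite or Proposition 2 applies with $n'=1$. ∎

Finally, one might hope to save resources by transporting data along chosen directions. On the lattice this does not help.

**Proposition 4:** *On the nearest-neighbor lattice $\mathbb Z^d$, replace $\mathbf A_{l2}\bar{\mathbf m}_j$ in (1) by $\sum_e\mathbf A_{l2}^e\mathbf m_{j+e}$ for $l=1,2$. Here $e$ ranges over zero and the signed unit vectors, and the real matrices are arbitrary, with each $\mathbf A_{22}^e$ strictly lower triangular. Require spectral radius at most one at every spatial frequency. For $0<q\le1/3$, the optimal benchmark MSD per sensor still has order (20), with $1/J=0$.*

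*Proof:* At a fixed time, the cascade has the same error on $\mathbb Z^d$ as on any sufficiently large torus. Letting $J\to\infty$ in (8) gives the upper bound.

For the lower bound, replace $\lambda$ by a frequency $\vartheta\in[-\pi,\pi]^d$, and $\nu$ by normalized Lebesgue measure. Take $Q=2$ and $B(\rho)=\{\rho/2<\|\vartheta\|_\infty\le\rho\}$. The proof of Proposition 2 applies, without the term $\mu/J$, once (12) and (13) are verified.

The determinant representation shows that $N$ and $D$ lie in the span of $e^{\mathrm i\,k\cdot\vartheta}$, $k\in\mathbb Z^d$, $\|k\|_1\le b$. Thus $1-|\det\boldsymbol\Phi(\vartheta)|^2$ is a trigonometric polynomial of bounded degree with values in $[0,1]$. It is even, because the filter coefficients are real. Taylor's formula gives (13).

To prove (12), put $\phi_{2l}(x)=(2-2\cos x)^l$ and $\phi_{2l+1}(x)=\phi_{2l}(x)\sin x$. The above span has the basis $\prod_i\phi_{k_i}(\vartheta_i)$, where $k_i\ge0$ and $\sum_i\lceil k_i/2\rceil\le b$. In particular $\|k\|_1\le2b$. The rescaled functions $\rho^{-\|k\|_1}\prod_i\phi_{k_i}(\rho y_i)$ tend to distinct monomials as $\rho\to0$. For each $\rho\in[0,1]$ they are linearly independent on every open set.

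Consider a function in this span with coefficients $c_k$. By compactness, its maximum modulus on $\|\vartheta\|_\infty\le\rho$ and its root mean square on $B(\rho)$ both have order $\max_k|c_k|\rho^{\|k\|_1}$, uniformly in $\rho\le1$. Hence
$$\int_{B(\rho)}|N|^2d\nu\ge c\rho^d|N(z,0)|^2,\qquad\sup_{B(\rho)}|D|\le C(1+\rho/\delta)^{2b}\max_{\|\vartheta\|_\infty\le\delta}|D| .$$

It remains to bound the last maximum by $C|D(z,0)|$. Fix all coordinates except $\vartheta_i$ at real values. The maximum principle, applied to the Laurent polynomial $\operatorname{tr}\boldsymbol\Phi^l$ in $v=e^{\mathrm i\vartheta_i}$, gives $|\operatorname{tr}\boldsymbol\Phi^l|\le n\,e^{bl|\operatorname{Im}\vartheta_i|}$. The spectral radius is therefore at most $e^{b|\operatorname{Im}\vartheta_i|}$.

For $|z|\ge1+\delta$, the at most $2b$ zeros of the polynomial $v^bD$ thus lie at distance at least $c\delta$ from the unit circle. A real change of at most $\delta$ in $\vartheta_i$ alters $|D|$ by at most a constant factor. Changing the $d$ coordinates in turn proves (12). ∎

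## 7. CONCLUSIONS

For homogeneous, time-invariant linear recursions, the optimal tracking error on a network of spectral dimension $d$ is governed by $\min\{d+1,\ n+d/2,\ 2n,\ 4b+1\}$. The first entry is the cost of propagation delay, the middle two are the cost of limited memory, and the last is the cost of limited communication. On planar and three-dimensional grids, three registers are necessary and sufficient within this class to reach the unrestricted order. The multiplier register of D-LMS does not improve the order, whereas the same register used for momentum does.

The results determine orders, not sharp constants, and the optimal tuning uses the drift variance. The memory and communication lower bounds do not cover nonlinear rules, time-varying coefficients, or sensor-specific roles such as routing on a tree. We have also assumed ideal links. The corresponding law under the link noise for which D-LMS was designed is not addressed here.
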